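# Fairness versus Stability in Parking and Queueing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elder, Harris, Kretschmann, and Martínez Mori introduced parking games. They asked whether the Shapley value of these games approximates the least core, and whether the least core can be computed efficiently or described combinatorially. We answer both questions, the first in much greater generality. We prove that the Shapley value is a $3/2$-approximate least core allocation whenever the cost of a coalition is the sum of its members' delays and each delay is a nondecreasing supermodular function of the other members. This covers first-come, first-served single-server queues and fixed-route networks with convex nondecreasing costs. The bound also holds for parking on rooted trees. The constant $3/2$ is best possible already for parking games, whereas the best constant for general supermodular games is $2$. For parking games on a street, we also give a formula for the least core value, a description of the entire least core, a linear-time algorithm, and limit laws for uniformly random parking functions.

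## 1 Introduction

A one-way street has spots $1,\dots,n$, and $n$ cars enter it in turn. Car $i$ takes the first free spot at or beyond its preferred spot $a_i$. The tuple $\alpha=(a_1,\dots,a_n)$ is a *parking function* if every car finds a spot (Konheim and Weiss, 1966). The distance a car travels beyond its preferred spot is its *displacement*.

Elder et al. (2024) studied how the total displacement should be divided among the cars. In their *parking game*, the cost of a coalition is the total displacement its members would incur with the street to themselves. The *Shapley value* is the classical fair division: each car pays its expected displacement under a random arrival order. The *least core* consists of the most stable divisions: they minimize the largest amount by which a coalition is overcharged. That minimum is the *least core value* $z^*$.

For single-machine scheduling games in which all jobs are available at time zero, the Shapley value lies in the least core (Schulz and Uhan, 2010). Elder et al. found that this fails for parking. For $\alpha=(1,1,2)$ we have $z^*=1$, but the Shapley value $(5/6,5/6,1/3)$ overcharges cars $1$ and $3$ by a total of $7/6$. How much stability can fairness cost, and what do the most stable divisions look like?

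### 1.1 Summary of Results

Our main result concerns *interference games* (Definition 3.1). This class contains parking games, on streets and on rooted trees. It also contains every game whose cost is a sum of nondecreasing supermodular individual delays, including the mean busy time scheduling games with arbitrary release dates, lengths, and weights (Lemma 3.2 and Example 3.3).

We prove that in every interference game, the Shapley value overcharges no coalition by more than $\frac32z^*$ (Theorem 3.5). Parking games show that $3/2$ cannot be improved. They show the same for every rule that makes non-interacting groups pay their own costs, so the Shapley value is worst-case optimal among these rules (Theorem 3.7).

The closest earlier result is the factor $2$ that Schulz and Uhan (2013) obtained for supermodular games (see Lemma 2.1). To our knowledge, no better bound for the Shapley value was known even for parking games. Its factor is exactly $2$ over all supermodular games (Remark 3.8), so supermodularity alone cannot give our bound.

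We then settle the remaining least core questions of Elder et al. for parking games. Let $d$ be the total displacement, and let $D(p)$ be the total displacement when each car is replaced by a volume $p$ of fluid. We show that
$$z^*=\max_{0\le p\le1}\bigl(pd-D(p)\bigr).$$
We describe all least core allocations and exhibit periodic coalitions that determine $z^*$ (Theorem 4.3). Both $z^*$ and a least core allocation can be found in $O(n)$ time (Theorem 4.4). Finally, for a uniformly random parking function, $d-z^*\sim\sqrt{2nd}$ in probability, and the rescaled least core charges have an explicit limit law (Theorem 4.6).

### 1.2 Organization

Section 2 collects background. Section 3 proves the $3/2$ bound and its sharpness. Section 4 treats the least core of parking games, and Section 5 lists open questions.

## 2 Background

### Notation

The set of players is $N=[n]=\{1,\dots,n\}$. We write $x(S)=\sum_{i\in S}x_i$ and $t_+=\max\{t,0\}$. The all-ones vector is $\mathbf 1$, and $1[\cdot]$ denotes an indicator.

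A *game* is a function $c:2^N\to\mathbb R$ with $c(\emptyset)=0$. A set function $f$ is *supermodular* if, for every $i$, the marginal $f(R\cup\{i\})-f(R)$ is nondecreasing in $R\subseteq N\setminus\{i\}$. Equivalently, $f(R\cup R')+f(R\cap R')\ge f(R)+f(R')$ for all $R,R'$. It is *modular* if equality always holds.

If $f$ is nondecreasing and supermodular and $g$ is convex and nondecreasing, then $g\circ f$ is nondecreasing and supermodular. This is because $g(u+\delta)-g(u)$ is nondecreasing in both $u$ and $\delta\ge0$.

### 2.1 Parking Games

Fix a parking function $\alpha$, and put $N(h,j]=\{i:h<a_i\le j\}$. Suppose that only the cars of $R\subseteq N$ arrive. Let $O_j(R)$ count those that try spot $j$ and find it taken. Then $O_0=0$ and
$$O_j(R)=\bigl(O_{j-1}(R)+|R\cap N(j-1,j]|-1\bigr)_+.$$
Unrolling this recursion shows that the parking game of $\alpha$ is
$$c(R)=\sum_{j=1}^nO_j(R),\qquad O_j(R)=\max_{0\le h\le j}\bigl(|R\cap N(h,j]|-(j-h)\bigr).\tag{1}$$

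### 2.2 Shapley Value and Least Core

An *allocation* for a game $c$ is a vector $x\in\mathbb R^n$ with $x(N)=c(N)$. Its *maximum excess* is
$$e(x)=\max_{S\subseteq N}\bigl(x(S)-c(S)\bigr).$$
The least core value $z^*$ is the minimum of $e$ over all allocations, and the least core is the set of minimizers (Maschler et al., 1979). An allocation is a *$\rho$-approximate least core allocation* if $e(x)\le\rho z^*$.

Each ordering of the players defines a *marginal vector*, which charges every player the increase in cost caused by joining its predecessors. The Shapley value $\phi$ is the average of the $n!$ marginal vectors (Shapley, 1953).

**Lemma 2.1** (after Schulz and Uhan, 2013). *If $c$ is supermodular and $x$ is an average of marginal vectors, then $c(S)\le x(S)\le c(S)+2z^*$ for every $S\subseteq N$.*

*Proof.* Supermodularity gives $x(S)\ge c(S)$ for every $S$. Hence $x(S)-c(S)\le c(N)-c(S)-c(N\setminus S)$. The right side is the sum of the excesses of $S$ and $N\setminus S$ under a least core allocation, so it is at most $2z^*$. ∎

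Fix a coalition $S$ and let $T=N\setminus S$. For a set function $f$, define
$$\hat f(s,t)=\mathbb E f(R),$$
where $R$ contains each member of $S$ with probability $s$ and each member of $T$ with probability $t$, independently. This is a restriction of the multilinear extension of Owen (1972). Subscripts will denote partial derivatives.

Ordering the players by independent uniform arrival times in $[0,1]$ gives Owen's formula
$$\phi(T)=\int_0^1\hat c_t(p,p)\,dp.\tag{2}$$

If $f$ is nondecreasing and supermodular, then all first and second partial derivatives of $\hat f$ are nonnegative on $[0,1]^2$. Indeed, they are sums of expected first and second differences of $f$.

## 3 Interference Games

### 3.1 Definition and Examples

**Definition 3.1.** A *load* is a nondecreasing supermodular function $U:2^N\to\mathbb R$ with $U(\emptyset)=0$. Two loads $U,V$ are *disjoint* if there is a set $K$ such that $U(R)=U(R\cap K)$ and $V(R)=V(R\setminus K)$ for all $R$. An *interference game* is the sum of a modular game and finitely many products $UV$ of two disjoint loads. The set $K$ may differ from one product to another.

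Interference games are supermodular, since each marginal of $UV$ is a product of two nonnegative nondecreasing functions. The class is closed under nonnegative linear combinations.

Parking on a rooted tree is defined as on a street, with each car driving from its preferred vertex toward the root (Lackner and Panholzer, 2016). We assume that all cars can park. A street is the case of a path.

**Lemma 3.2.** *The following are interference games:*

1. *the total displacement game of a parking function on a rooted tree;*
2. *every game $c(R)=\sum_{i\in R}g_i(R\setminus\{i\})$, where each $g_i$ is a nondecreasing supermodular function on the subsets of $N\setminus\{i\}$.*

*Proof.* For part 1, let $I_v(R)$ count the cars of $R$ that try vertex $v$. Then $O_v=(I_v-1)_+$ counts those that move on, and $c=\sum_vO_v$.

The function $I_v$ is the sum of the *inputs* of $v$. These are the functions $O_u$ for the children $u$ of $v$, and the indicators $1[i\in R]$ for the cars $i$ that prefer $v$. By induction from the leaves, the inputs of $v$ are pairwise disjoint loads.

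We have $O_v=\binom{I_v}2-\binom{O_v}2$. At the root $O_v$ vanishes identically, because it is a load with $O_v(N)=0$. Therefore
$$c=\sum_v\left[\binom{I_v}2-\sum_{u\text{ child of }v}\binom{O_u}2\right].$$
Since $\binom Z2=0$ for an indicator $Z$, the bracket equals the sum of $UV$ over all unordered pairs of inputs $U,V$ of $v$.

For part 2, write the contribution of player $i$ as
$$1[i\in R]\,g_i(\emptyset)+1[i\in R]\,\bigl(g_i(R\setminus\{i\})-g_i(\emptyset)\bigr).$$
The first term is modular, and the second is a product of two disjoint loads. ∎

**Example 3.3.** Each of the following is an interference game.

(a) *Queues.* Jobs with real arrival times $a_1\le\dots\le a_n$ and lengths $\ell_i>0$ are served in this order by one server. If the other jobs present are those of $R$, then job $i$ waits for time
$$W_i(R)=\max_{1\le h\le i}\bigl(\ell(R\cap\{h,\dots,i-1\})-(a_i-a_h)\bigr).$$
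This function is nondecreasing. It is also supermodular: given maximizers for $R$ and $R'$, use the smaller one for $R\cup R'$ and the larger one for $R\cap R'$. Lemma 3.2 therefore applies when each job has its own convex nondecreasing waiting cost.

(b) *Scheduling with release dates.* Give these jobs weights $w_i\ge0$ and allow preemption. The *mean busy time* $M_i$ is the average of the times at which job $i$ is processed. Let $c(R)$ be the minimum of $\sum_{i\in R}w_iM_i$. It is attained by always processing an available job with the largest ratio $w_i/\ell_i$ (Goemans et al., 2002).

Every schedule that works on a set $R$ whenever possible does so during the same set of times. The integral of $t$ over this set is $C(R)=\sum_{i\in R}\ell_i(a_i+W_i(R)+\ell_i/2)$. Hence
$$c(R)=\int_0^\infty C(\{i\in R:w_i/\ell_i>\rho\})\,d\rho,$$
which is a finite nonnegative combination of interference games. When all $a_i=0$, this is the scheduling game of Schulz and Uhan (2010), up to a modular term.

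(c) *Networks.* Each player sends a nonnegative amount of traffic along a fixed route. The latency of each edge is a convex nondecreasing function of its traffic, and the cost is the total traffic-weighted latency. Part 2 of Lemma 3.2 applies.

(d) *Hypergraphs.* The cost of $R$ is the total weight of the hyperedges contained in $R$, where all weights are nonnegative. Here $1[E\subseteq R]$ is a product of two disjoint loads whenever $|E|\ge2$.

### 3.2 The Upper Bound

To bound the Shapley charge of $S$ from above, we bound that of $T=N\setminus S$ from below. The next lemma compares the latter with the expected cost of $T$ together with a random half of $S$.

**Lemma 3.4.** *If $f=UV$ is a product of two disjoint loads, then for every $S\subseteq N$,*
$$\hat f(\tfrac12,1)\le\int_0^1\hat f_t(p,p)\,dp+\tfrac14f(S).$$

*Proof.* Disjointness gives $\hat f=\hat U\hat V$. Since $\hat f(0,0)=0$ and $\hat f(1,0)=f(S)$, it suffices to prove
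$$\frac d{dp}\hat f(p/2,p)\le\hat f_t(p,p)+\tfrac14\hat f_s(p,0)\qquad(0<p\le1)\tag{3}$$
and integrate. Fix $p$ and set
$$u_0=\hat U(p,0),\qquad u_1=\hat U(p/2,p),\qquad\delta=\hat U(p,p)-u_1,\qquad\dot u=p\,\hat U_t(p,p).$$
Define $v_0,v_1,\varepsilon,\dot v$ from $V$ in the same way. All eight numbers are nonnegative. We use four inequalities, together with their counterparts for $V$.

Since $\hat U$ is convex in $s$ and $\hat U_t$ is nondecreasing in $s$,
$$p\,\frac d{dp}\hat U(p/2,p)=\frac p2\,\hat U_s(p/2,p)+p\,\hat U_t(p/2,p)\le\delta+\dot u.\tag{4}$$
Convexity in $t$ gives $\hat U(p,p)-u_0\le\dot u$, that is,
$$u_1-\dot u\le u_0-\delta.\tag{5}$$
The derivative $\hat U_s$ is nondecreasing in $t$, and $\hat U(\cdot,0)$ is convex and vanishes at $0$. Hence
$$\delta\ge\hat U(p,0)-\hat U(p/2,0)\ge u_0/2\tag{6}$$
and
$$p\,\hat U_s(p,0)\ge u_0.\tag{7}$$

Now apply the product rule, and then (4), (5), and (6) in turn:
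$$\begin{aligned}
p\,\frac d{dp}\hat f(p/2,p)-p\,\hat f_t(p,p)
&\le v_1(\delta+\dot u)+u_1(\varepsilon+\dot v)-(v_1+\varepsilon)\dot u-(u_1+\delta)\dot v\\
&=\delta(v_1-\dot v)+\varepsilon(u_1-\dot u)\\
&\le\delta(v_0-\varepsilon)+\varepsilon(u_0-\delta)\\
&=\tfrac12u_0v_0-2(\delta-u_0/2)(\varepsilon-v_0/2)\\
&\le\tfrac12u_0v_0.
\end{aligned}$$
By (7) and the product rule, $p\,\hat f_s(p,0)\ge2u_0v_0$. This proves (3). ∎

**Theorem 3.5.** *The Shapley value of every interference game is a $3/2$-approximate least core allocation. That is,*
$$\phi(S)\le c(S)+\tfrac32z^*\qquad\text{for all }S\subseteq N.$$

*Proof.* Subtracting a modular game translates the allocations and the Shapley value by the same vector, and it preserves excesses. We may therefore assume that $c$ is a sum of products of two disjoint loads. In particular, $c\ge0$.

Fix $S$ and let $T=N\setminus S$. Summing Lemma 3.4 over the products and using (2) gives
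$$\hat c(\tfrac12,1)\le\phi(T)+\tfrac14c(S).$$
Let $x$ be a least core allocation. Average the inequality $x(R)\le c(R)+z^*$ over the random coalition that defines $\hat c(\frac12,1)$. This gives
$$x(T)+\tfrac12x(S)\le\hat c(\tfrac12,1)+z^*.$$
We also have $\frac12x(S)\le\frac12c(S)+\frac12z^*$. Combining these three inequalities yields
$$c(N)=x(N)\le\phi(T)+\tfrac34c(S)+\tfrac32z^*.$$
The theorem follows because $\phi(S)=c(N)-\phi(T)$ and $c(S)\ge0$. ∎

The guarantee can be approached in polynomial time, without knowing a decomposition of $c$ into loads.

**Corollary 3.6.** *For an interference game and $\epsilon>0$, the average of $k=\lceil3n/\epsilon^2\rceil$ independent uniformly random marginal vectors is a $(3/2+\epsilon)$-approximate least core allocation with probability at least $1-2^{-n}$.*

*Proof.* By Lemma 2.1, each sampled charge to $S$ lies in a fixed interval of length $2z^*$, and its mean is $\phi(S)$. By Hoeffding's inequality, the average exceeds $\phi(S)+\epsilon z^*$ with probability at most $\exp(-k\epsilon^2/2)\le4^{-n}$. Take a union bound over $S$. ∎

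### 3.3 Sharpness

Call $K\subseteq N$ *self-contained* if $c(R)=c(R\cap K)+c(R\setminus K)$ for all $R$. Call an allocation *component-efficient* if $x(K)=c(K)$ for every self-contained $K$. Every marginal vector has this property, and hence so does the Shapley value.

**Theorem 3.7.** *For every $k\ge2$ there is a parking game with $3k+1$ cars and $z^*>0$ in which every component-efficient allocation $x$ satisfies*
$$e(x)\ge\left(\frac32-\frac2{\sqrt k}\right)z^*.$$
*In particular, the supremum of $e(\phi)/z^*$ over parking games with $z^*>0$ is exactly $3/2$.*

*Proof.* Take
$$\alpha=(\underbrace{1,1,2,\dots,k}_{\text{a chain of }k+1\text{ cars}},\ \underbrace{k+2,k+2,\ k+4,k+4,\ \dots,\ 3k,3k}_{k\text{ pairs}}).$$
By (1),
$$c(R)=\sum_{j=2}^{k+1}1\bigl[\,[j]\subseteq R\,\bigr]+\#\{\text{pairs contained in }R\}.$$
The chain is self-contained with cost $k$, and each pair is self-contained with cost $1$.

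Charging $0$ to each car of the chain and $1$ to every other car gives an allocation with maximum excess $k$. Thus $z^*\le k$. Also $z^*>0$, since single cars have cost zero and $c(N)>0$.

Now let $x$ be component-efficient, and put $p=1-1/\sqrt k$. Form a random coalition by taking each car of the chain independently with probability $p$, and one uniformly chosen car from each pair. Its expected charge is $pk+k/2$. Its expected cost is at most $\sum_{j\ge2}p^j\le\sqrt k$. Hence $e(x)\ge\frac32k-2\sqrt k$.

The last assertion now follows from Lemma 3.2 and Theorem 3.5. ∎

**Remark 3.8.** Theorem 3.5 fails for general supermodular games. Split $2k$ players into sets $K$ and $K'$ of size $k$, and let
$$c(R)=1[K\subseteq R]+(|R\cap K'|-1)_+.$$
Charging $0$ on $K$ and $1$ on $K'$ shows that $z^*\le1$. The Shapley value charges $1/k$ on $K$ and $1-1/k$ on $K'$. A coalition with $k-1$ members of $K$ and one member of $K'$ then has excess $2-2/k$.

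## 4 The Least Core of Parking Games

Throughout this section, $c$ is the parking game of a parking function $\alpha$ on a street, and $d=c(N)$. We relabel the cars so that $a_1\le\dots\le a_n$, and put $A_j=|N(0,j]|$.

### 4.1 Fluid Parking and Evenly Spaced Coalitions

Extend (1) to the convex piecewise linear function
$$\bar c(y)=\sum_{j=1}^n\max_{0\le h\le j}\bigl(y(N(h,j])-(j-h)\bigr),\qquad y\in\mathbb R^n.$$
For $y\in[0,1]^n$, this is the total displacement when car $i$ is replaced by a volume $y_i$ of fluid and each spot holds one unit. Set $D(p)=\bar c(p\mathbf 1)$.

For $y\in[0,1]^n$ and $\theta\in[0,1)$, define
$$B(y,\theta)=\bigl\{i:\lfloor y_1+\dots+y_i+\theta\rfloor>\lfloor y_1+\dots+y_{i-1}+\theta\rfloor\bigr\}.$$
This is systematic sampling (Madow, 1949). The idea that evenly spaced admissions minimize a queue is due to Hajek (1985).

**Lemma 4.1.** *For every allocation $x$, we have $e(x)=\max_{y\in[0,1]^n}\bigl(x\cdot y-\bar c(y)\bigr)$.*

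*Proof.* The right side is at least $e(x)$, since $\bar c$ agrees with $c$ on indicator vectors.

Conversely, fix $y$ and let $B=B(y,\theta)$ with $\theta$ uniform. Since $\mathbb E\lfloor u+\theta\rfloor=u$ for all real $u$, car $i$ lies in $B$ with probability $y_i$. Put $L(j)=y(N(0,j])-j$. Each $N(0,j]$ is an initial segment of the cars, so $|B\cap N(0,j]|-j=\lfloor L(j)+\theta\rfloor$. By (1),
$$O_j(B)=\lfloor L(j)+\theta\rfloor-\Bigl\lfloor\min_{0\le h\le j}L(h)+\theta\Bigr\rfloor.$$
Thus $\mathbb E\,c(B)=\bar c(y)$, and $x\cdot y-\bar c(y)=\mathbb E[x(B)-c(B)]\le e(x)$. ∎

### 4.2 Blocks and Least Core Allocations

Fix $p\in(0,1)$ and let $L_p(j)=pA_j-j$. The $j$th summand of $D(p)$ is
$$Q_j(p)=L_p(j)-\min_{0\le h\le j}L_p(h).$$
Call spot $j$ a *cut* if $Q_j(p)=0$, meaning that no fluid passes it. Since $\alpha$ is a parking function, $A_n-A_h\le n-h$, and so $L_p(n)<L_p(h)$ for all $h<n$. In particular, $n$ is a cut.

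List the cuts as $b_1<\dots<b_m=n$, and put $b_0=0$. The $r$th *block* is the interval of spots $(b_{r-1},b_r]$. It is *full* if $L_p(b_r)=L_p(b_{r-1})$, meaning that its fluid fills it exactly. The last block is not full.

Let $P(p)$ be the set of vectors of the form
$$x_i=\pi_r-a_i\qquad\text{for }a_i\in(b_{r-1},b_r],$$
where the real numbers $\pi_1,\dots,\pi_m$ satisfy
$$\pi_r=b_r\ \text{ if block }r\text{ is not full},\qquad b_r\le\pi_r\le\pi_{r+1}\ \text{ if it is full}.\tag{8}$$
Thus each car of block $r$ pays the displacement it would incur by parking at position $\pi_r$.

**Lemma 4.2.** *The set of subgradients of $\bar c$ at $p\mathbf 1$ is $P(p)$.*

*Proof.* Let $H_j$ be the set of minimizers of $L_p$ on $\{0,\dots,j\}$. It is a subset of $\{b_0,\dots,b_m\}$. Moreover, $b_{r-1}\in H_j$ exactly when $b_{r-1}\le j$ and every block $r'\ge r$ with $b_{r'}\le j$ is full.

By the rules for subgradients of sums and maxima (Rockafellar, 1970), the subgradients at $p\mathbf 1$ are exactly the vectors
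$$x_i=\sum_{j=a_i}^n\Pr(h_j<a_i),$$
where each $h_j$ is a random element of $H_j$. Suppose $a_i$ lies in block $r$. Then $h_j<a_i$ is equivalent to $h_j\le b_{r-1}$, and this always holds when $j<b_r$. Hence $x_i=\pi_r-a_i$, where
$$\pi_r=1+\sum_{j=1}^n\Pr(h_j\le b_{r-1}).\tag{9}$$
These numbers are nondecreasing in $r$ and satisfy $\pi_r\ge b_r$, with equality if block $r$ is not full. So $x\in P(p)$.

Conversely, let $\pi$ satisfy (8). Then $1\le\pi_1\le\dots\le\pi_m=n$. Take $\theta$ uniform in $[0,1)$ and put $h_n=n$. For $j<n$, put $h_j=b_{r-1}$, where $r$ is the least index with $\pi_r>j+\theta$.

Minimality of $r$ gives $b_{r-1}\le j$. Any block $r'\ge r$ with $b_{r'}\le j$ has $\pi_{r'}>b_{r'}$, and so it is full. Therefore $h_j\in H_j$. With these choices, the right side of (9) equals $1+\sum_{j=1}^{n-1}\Pr(j+\theta<\pi_r)=\pi_r$ for every $r$. ∎

The concave function $pd-D(p)$ vanishes at $0$ and at $1$, so its maximum over $[0,1]$ is attained in $(0,1)$.

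**Theorem 4.3.** *Let $p\in(0,1)$ be any maximizer of $pd-D(p)$.*

1. *The least core value is $z^*=pd-D(p)$.*
2. *The least core is $\{x\in P(p):x(N)=d\}$. In particular, every least core allocation is nonnegative and charges cars with equal preferences equally.*
3. *If $p=k/q$ for positive integers $k,q$, then each of the coalitions $B_l=B(p\mathbf 1,l/q)$, $0\le l<q$, has excess exactly $z^*$ under every least core allocation. Moreover,*
$$z^*=\frac1q\Bigl(kd-\sum_{l=0}^{q-1}c(B_l)\Bigr).$$

*Proof.* By Lemma 4.1, every allocation $x$ satisfies $e(x)\ge pd-D(p)$. Equality holds exactly when $p\mathbf 1$ maximizes $x\cdot y-\bar c(y)$ over the cube. As $p\mathbf 1$ is an interior point, this means that $x$ is a subgradient of $\bar c$ there, that is, $x\in P(p)$.

By the chain rule, the subgradients of $D$ at $p$ are the numbers $x(N)$ with $x\in P(p)$. Our choice of $p$ makes $d$ one of them. Hence $P(p)$ contains an allocation, which proves parts 1 and 2.

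If $p=k/q$, then $B(p\mathbf 1,\theta)=B_{\lfloor q\theta\rfloor}$. By the proof of Lemma 4.1, the coalitions $B_l$ have average cost $D(p)$ and average charge $pd$. Their average excess is therefore $z^*$. Under a least core allocation none has a larger excess, so all have excess $z^*$. ∎

Membership in $B_l$ is periodic in $i$ with period $q$. For instance, when $p=2/3$ these coalitions are obtained by sorting the cars and omitting every third one.

### 4.3 A Linear-Time Algorithm

**Theorem 4.4.** *The least core value and a least core allocation of a parking game can be computed with $O(n)$ operations on integers of $O(\log n)$ bits. If $d>0$, the maximizer in Theorem 4.3 can be taken rational with denominator at most $n$.*

*Proof.* Sort the preferences by counting, and compute $d=\sum_i(i-a_i)$. If $d=0$, then $c=0$, and we return $z^*=0$ and $x=0$. Otherwise define
$$\sigma_j=\max_{0\le h<j}\frac{A_j-A_h}{j-h}.$$
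Spot $j$ is a cut at $p$ exactly when $p\sigma_j\le1$. It ends a full block exactly when $p\sigma_j=1$. Also $\sigma_n\le1$.

For a set $J$ of spots containing $n$, put $x^J_i=\min\{j\in J:j\ge a_i\}-a_i$. By (8),
$$\{j:p\sigma_j<1\}\subseteq J\subseteq\{j:p\sigma_j\le1\}\quad\Longrightarrow\quad x^J\in P(p).\tag{10}$$

Start with $J=[n]$, for which $x^J=0$. Delete the spots with $\sigma_j>1$ one at a time, in nonincreasing order of $\sigma_j$. Stop as soon as $x^J(N)\ge d$. This must happen: no car passes a spot with $\sigma_j\le1$, so when only these spots remain, $x^J_i$ is at least the displacement of car $i$.

Let $j$ be the last spot deleted, and put $p=1/\sigma_j$. By (10), the vectors just before and just after this deletion both lie in $P(p)$. Some convex combination $x$ of them has $x(N)=d$. Thus $d$ is a subgradient of $D$ at $p$, so $p$ is a maximizer. By Theorem 4.3, $x$ lies in the least core and $z^*=pd-D(p)$. The denominator of $p$ is at most $A_n=n$.

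It remains to count operations. The number $\sigma_j$ is the slope of the last edge of the lower convex hull of the points $(h,A_h)$, $0\le h\le j$. One left-to-right convex hull scan finds all these slopes in $O(n)$ steps. Distinct slopes differ by at least $n^{-2}$, so they can be ordered in $O(n)$ steps by radix sorting the integers $\lfloor n^2\sigma_j\rfloor\le n^3$.

Keep $J\cup\{0\}$ in a doubly linked list. Deleting a spot $j$ with neighbors $j^-<j<j^+$ increases $x^J(N)$ by $(A_j-A_{j^-})(j^+-j)$, so each deletion takes constant time. Computing $x$ and $D(p)$ at the end takes $O(n)$ steps. ∎

**Example 4.5.** The running example of Elder et al., once sorted, is $\alpha=(1,1,2,3,3,4,7)$. Here $d=7$ and
$$\sigma=(2,\tfrac32,2,\tfrac32,\tfrac65,1,1).$$
Deleting spots $1,3,2$ raises the total charge to $2,4,10$, so $p=1/\sigma_2=2/3$. We have $D(2/3)=2/3$, and hence $z^*=4$.

The full blocks are $(0,2]$ and $(2,4]$. The least core is given by $2\le\pi_1\le\pi_2$, $4\le\pi_2\le5$, and $\pi_1+\pi_2=7$. It is the segment from $(2,2,1,1,1,0,0)$ to $(1,1,0,2,2,1,0)$. The coalitions $\{2,3,5,6\}$, $\{1,3,4,6,7\}$, and $\{1,2,4,5,7\}$ have excess $4$ along the whole segment.

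### 4.4 Random Parking Functions

Now let $\alpha$ be a uniformly random parking function of length $n$. We use two known facts.

The first is Pollak's construction (see Riordan, 1969). Park $n$ cars with independent uniform preferences on a circle of $n+1$ spots, and cut the circle at the vacant spot. The result is a uniform parking function.

The second is that $\mathcal A_n=n^{-3/2}d$ converges in distribution to the area $\mathcal A$ under a standard Brownian excursion (Flajolet et al., 1998; see also Diaconis and Hicks, 2017). This area is almost surely positive.

Let $\xi$ be uniform on $[0,1]$, and let $Z$ be an independent standard normal variable.

**Theorem 4.6.** *For a uniformly random parking function of length $n\to\infty$,*
$$\frac{d-z^*}{\sqrt{2nd}}\to1\quad\text{in probability}.$$
*Moreover, for every $t>0$ and uniformly over least core allocations $x$,*
$$\frac1n\,\#\{i:x_i\le td/n\}\to\Pr(2\xi Z^2\le t)\quad\text{in probability}.$$

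*Proof.* Let $G_j(p)$ be the distance from spot $j$ to the first cut at or after $j$. Fix $\lambda>0$, and put $\eta=\lambda n^{-1/4}$ and $p=1-\eta$. We first show that, in probability,
$$n^{-5/4}D(p)\to\frac1{2\lambda},\qquad\frac1n\,\#\{i:G_{a_i}(p)\le t\sqrt n\}\to\Pr(\xi Z^2\le\lambda^2t).\tag{11}$$

*Passing to the circle.* We work on Pollak's circle, with the cars unsorted. Fix a spot $j$. Let $X_l$ count the preferences in the $l$ spots ending at $j$, and let $X_l'$ count those in the $l$ spots following $j$. A nonempty arc ending at the vacant spot contains fewer preferences than spots. Consequently,
$$Q_j=\max_{0\le l\le n+1}(pX_l-l),\qquad G_j=\min\{l\ge0:Q_j+pX_l'-l\le0\},$$
where both vanish at the vacant spot. These formulas do not depend on where the circle is cut.

*A tail bound.* For large $n$, all real $u$, and all $l_0\ge0$, we claim that
$$\Pr\Bigl(\max_{l\ge l_0}(pX_l-l)\ge u\Bigr)\le2\exp(-\eta u-\eta^2l_0/4).\tag{12}$$
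Replace the numbers of preferences at the $n+1$ spots by independent Poisson variables of mean $1$. Their total is at least $n$ with probability at least $1/2$, and the event in (12) is preserved by adding cars. Its original probability is therefore at most twice its Poisson probability.

In the Poisson model, $\exp(\eta(pX_l-l)+\eta^2l/4)$ is a supermartingale, because $e^{\eta p}-1-\eta=-\eta^2/2+O(\eta^3)$. The maximal inequality gives (12).

Thus $n^{-1/4}Q_j$ has exponential tails, uniformly in $n$. Also, restricting the maximum defining $Q_j$ to $l\le K\sqrt n$ changes it with probability at most $2e^{-\lambda^2K/4}$.

*The local limit.* On any set of $O(\sqrt n)$ spots, the preference counts are within $o(1)$ in total variation of independent Poisson variables of mean $1$. Rescale time by $\sqrt n$ and space by $n^{1/4}$. By Donsker's theorem, the walks $pX_l-l$ and $pX_l'-l$ converge on compact intervals to independent Brownian motions with drift $-\lambda$. Together with (12), this gives
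$$(n^{-1/4}Q_j,\ n^{-1/2}G_j)\Rightarrow(Q,G).$$
Here $Q$ is the supremum of the first motion, which is exponential with rate $2\lambda$. The variable $G$ is the time at which the second motion reaches $-Q$. For $s>0$,
$$\mathbb Ee^{-sG}=\mathbb Ee^{-Q(\sqrt{\lambda^2+2s}-\lambda)}=\frac2{1+\sqrt{1+2s/\lambda^2}}=\int_0^1\frac{du}{\sqrt{1+2su/\lambda^2}}.$$
Hence $G$ has the law of $\xi Z^2/\lambda^2$.

Windows of length $O(\sqrt n)$ around two independent uniform spots are disjoint with probability tending to one, so the limits at the two spots are independent. The same holds at the preferences of two given cars. Indeed, the other $n-2$ preferences are independent of these two, and the two cars change each walk by at most $2$. Computing first and second moments now proves (11), with (12) supplying uniform integrability for the first limit.

*Optimizing over $p$.* The quantities in (11) are monotone in $\lambda$ and $t$, and their limits are continuous. The convergence is therefore uniform for $\lambda$ and $t$ in compact subsets of $(0,\infty)$. By Theorem 4.3,
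$$n^{-5/4}(d-z^*)=\min_{0\le\lambda\le n^{1/4}}\Bigl(\lambda\mathcal A_n+n^{-5/4}D(1-\lambda n^{-1/4})\Bigr).$$
The function being minimized is convex, and on compact sets it is uniformly close to $\lambda\mathcal A_n+1/(2\lambda)$. The sequence $\mathcal A_n$ is tight in $(0,\infty)$. It follows that the minimum is $\sqrt{2\mathcal A_n}+o(1)$ and that every minimizer is $\lambda_n=(2\mathcal A_n)^{-1/2}+o(1)$, both in probability. This proves the first assertion.

Finally, let $p^*=1-\lambda_nn^{-1/4}$. If $p^*<p'<1$, then every cut at $p'$ ends a block that is not full at $p^*$. By Theorem 4.3 and (8), every least core allocation satisfies
$$G_{a_i}(p^*)\le x_i\le G_{a_i}(p')\qquad\text{for all }i.$$
Take $p'=1-(1-\epsilon)\lambda_nn^{-1/4}$, and apply the uniform form of (11) at the threshold $td/n=t\mathcal A_n\sqrt n$. Since $\lambda_n^2\mathcal A_n\to1/2$ in probability, letting $\epsilon\to0$ proves the second assertion. ∎

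In particular, $n^{-5/4}(d-z^*)$ converges in distribution to $\sqrt{2\mathcal A}$. Every nonnegative allocation has maximum excess at most $d$, so $e(\phi)/z^*\to1$ in probability. The games of Theorem 3.7 are therefore atypical.

## 5 Conclusion

For interference games, using the Shapley value increases the penalty needed to deter defection by at most one half, and parking games are extremal for this bound. Three questions remain open.

First, does Theorem 3.5 hold for products of two loads that depend on overlapping sets of players? Our proof uses disjointness only to factor the expectation of a product.

Second, what is the sharp constant when every spot holds the same number $k\ge2$ of cars? This corresponds to a queue with $k$ identical servers and jobs of unit length.

Third, can a polynomial-time algorithm achieve a factor below $3/2$ on all interference games? By Theorem 3.7, it would have to make some groups pay for congestion in which they take no part.

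## References

P. Diaconis and A. Hicks. Probabilizing parking functions. *Adv. in Appl. Math.*, 89:125–155, 2017.

J. Elder, P. E. Harris, J. Kretschmann, and J. C. Martínez Mori. Cost-sharing in parking games. *Discrete Math. Theor. Comput. Sci.*, 26(3), Paper 5, 2024. arXiv:2309.12265.

P. Flajolet, P. Poblete, and A. Viola. On the analysis of linear probing hashing. *Algorithmica*, 22(4):490–515, 1998.

M. X. Goemans, M. Queyranne, A. S. Schulz, M. Skutella, and Y. Wang. Single machine scheduling with release dates. *SIAM J. Discrete Math.*, 15(2):165–192, 2002.

B. Hajek. Extremal splittings of point processes. *Math. Oper. Res.*, 10(4):543–556, 1985.

A. G. Konheim and B. Weiss. An occupancy discipline and applications. *SIAM J. Appl. Math.*, 14(6):1266–1274, 1966.

M.-L. Lackner and A. Panholzer. Parking functions for mappings. *J. Combin. Theory Ser. A*, 142:1–28, 2016.

W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 20(3):333–354, 1949.

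M. Maschler, B. Peleg, and L. S. Shapley. Geometric properties of the kernel, nucleolus, and related solution concepts. *Math. Oper. Res.*, 4(4):303–338, 1979.

G. Owen. Multilinear extensions of games. *Management Sci.*, 18(5):P64–P79, 1972.

J. Riordan. Ballots and trees. *J. Combinatorial Theory*, 6:408–411, 1969.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

A. S. Schulz and N. A. Uhan. Sharing supermodular costs. *Oper. Res.*, 58(4):1051–1056, 2010.

A. S. Schulz and N. A. Uhan. Approximating the least core value and least core of cooperative games with supermodular costs. *Discrete Optim.*, 10(2):163–180, 2013.

L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games, Volume II*, pages 307–318. Princeton University Press, 1953.
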